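# A direct proof of the connectedness of solution sets for set-valued vector equilibrium problems under improvement sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Liang, Wan and Zhang on the connectedness of the weakly efficient, Henig efficient and Benson proper efficient solution sets of a set-valued vector equilibrium problem under an improvement set $E$. Let the ordering cone $C$ be pointed, closed, convex and solid, with a base in the Henig case. Suppose that the feasible set $A$ is convex, that the bifunction $F$ is $C$-concave in its first variable, and that $F(m,A)+E\subseteq C$ for some $m\in A$. We show that all three sets are star-shaped about $m$. The proof rests on one set inclusion and needs no scalarization, subconvexlikeness or compact base.

**MSC:** 90C29; 49J40

**Keywords:** Set-valued vector equilibrium problems; Improvement sets; Star-shaped sets; Connectedness

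## 1 Introduction

Improvement sets allow exact and approximate solutions in vector optimization to be studied together. They were introduced by Chicco et al. [1] in finite dimensions and carried over to locally convex spaces by Gutiérrez et al. [2]. Weak and Benson proper efficiency in this setting were developed in [3, 4]. Chen et al. [5] formulated vector equilibrium problems under improvement sets and obtained linear scalarizations of their solutions.

Connectedness of the solution sets of vector equilibrium problems is usually proved by scalarization. Gong [6] used this method for weakly and properly efficient solutions, and Chen et al. [7] used it for set-valued problems. Han and Huang [8] obtained connectedness without compactness or monotonicity, and treated approximate solutions in [9]. Xu and Zhang [10] proved connectedness and path-connectedness results in finite dimensions by nonconvex separation. Peng et al. [11] applied scalarization to symmetric Ky Fan inequalities with addition-invariant sets.

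The work closest to this paper is that of Liang, Wan and Zhang [12], which builds on [5, 8, 9]. Their main result [12, Theorem 4.3] gives the connectedness of the weakly efficient, Henig efficient and Benson proper efficient solution sets under an improvement set. The only proof known to us is theirs. It uses separation theorems to establish three scalarization formulas, one for each kind of solution, and then shows that the scalarized solution sets are convex and have a common point. The scalarization step requires near $E$-subconvexlikeness and, for Benson solutions, a compact base.

In this paper, we keep the common point from that argument and remove the scalarization. We show directly that, under concavity, moving a solution towards this point can only shrink the cone that occurs in the definitions of proper efficiency. A single computation handles all three solution sets and proves the theorem of [12] under fewer hypotheses. Under the hypotheses of that theorem, it also gives the connectedness of the efficient solution set, which was left open in [12, Sect. 5].

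## 2 Preliminaries

The setting and the solution concepts are those of [12]. Let $X$ and $Y$ be real locally convex Hausdorff spaces, and let $C\subseteq Y$ be a pointed closed convex cone with $\operatorname{int}C\neq\emptyset$. For $Q\subseteq Y$, put $\operatorname{cone}Q:=\{sq\mid s\ge 0,\ q\in Q\}$.

A *base* of $C$ is a nonempty convex set $B$ with $C=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$. The definition of Henig efficiency uses a fixed $\varphi\in Y^*$ with $\delta:=\inf_{b\in B}\varphi(b)>0$, together with the sets
$$V_B:=\{z\in Y\mid |\varphi(z)|<\delta/2\},\qquad C_U(B):=\operatorname{cone}(U+B),$$
where $U\subseteq V_B$ is a convex neighborhood of zero.

**Definition 2.1** ([1, 2]) A nonempty set $E\subseteq Y$ is an *improvement set* if $0\notin E$ and $E+C=E$.

In what follows, $E$ is an improvement set, $A\subseteq X$ is nonempty and convex, and $F:A\times A\rightrightarrows Y$ has nonempty values. For $x\in A$, write
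$$F(x,A):=\bigcup_{y\in A}F(x,y),\qquad G(x):=F(x,A)+E,\qquad K(x):=\operatorname{cl}(\operatorname{cone}G(x)).$$
Note that $0\in K(x)$.

**Definition 2.2** ([12]) A point $x\in A$ is

(i) a *weakly efficient solution* if $F(x,A)\cap(-\operatorname{int}E)=\emptyset$;

(ii) a *Henig efficient solution* with respect to a base $B$ if $K(x)\cap(-C_U(B))=\{0\}$ for some convex neighborhood $U\subseteq V_B$ of zero;

(iii) a *Benson proper efficient solution* if $K(x)\cap(-C)=\{0\}$;

(iv) an *efficient solution* if $F(x,A)\cap(-E)=\emptyset$, that is, if $0\notin G(x)$.

The four solution sets are denoted by $\operatorname{We}(F,A;E)$, $\operatorname{He}(F,A,B;E)$, $\operatorname{Be}(F,A;E)$ and $\operatorname{Ef}(F,A;E)$, respectively.

**Definition 2.3** The map $F(\cdot,y)$ is *$C$-concave* if, for all $x_1,x_2\in A$ and $t\in[0,1]$,
$$F(tx_1+(1-t)x_2,y)\subseteq tF(x_1,y)+(1-t)F(x_2,y)+C.$$

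The identity $\operatorname{int}E=E+\operatorname{int}C$ used in the next lemma is known [3]. We include its proof.

**Lemma 2.4** *A point $x\in A$ is weakly efficient if and only if $G(x)\cap(-\operatorname{int}C)=\emptyset$.*

*Proof* The set $E+\operatorname{int}C$ is open and contained in $E$. Conversely, if $e\in\operatorname{int}E$ and $k\in\operatorname{int}C$, then $e-sk\in E$ for small $s>0$, so $e\in E+\operatorname{int}C$. Thus $\operatorname{int}E=E+\operatorname{int}C$, and both conditions say that $0\notin F(x,A)+E+\operatorname{int}C$. □

A set $S\subseteq X$ is *star-shaped about $m$* if $m\in S$ and $tx+(1-t)m\in S$ for all $x\in S$ and $t\in(0,1]$. Such a set is path-connected, and the map $(x,t)\mapsto tx+(1-t)m$ contracts it to $m$.

Finally, put
$$M:=\{m\in A\mid F(m,A)\subseteq E\},\qquad M_E:=\{m\in A\mid G(m)\subseteq C\}.$$
The set $M$ is the one used in [12]. Describing solutions by an inclusion for the image $F(x,A)$ is a familiar device; see, for example, Uderzo [13].

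## 3 An inclusion along segments

**Lemma 3.1** *Suppose that $F(\cdot,y)$ is $C$-concave for every $y\in A$. Let $m\in M_E$, $x\in A$, $t\in(0,1]$ and $x_t:=tx+(1-t)m$. Then*
$$G(x_t)\subseteq tG(x),\qquad\text{and hence}\qquad K(x_t)\subseteq K(x). \tag{1}$$

*Proof* Let $y\in A$, $z\in F(x_t,y)$ and $e\in E$. By concavity, $z=tu+(1-t)v+c$ with $u\in F(x,y)$, $v\in F(m,y)$ and $c\in C$. Since $v+e\in G(m)\subseteq C$, the vector $c':=(1-t)(v+e)+c$ lies in $C$. Therefore
$$z+e=t\bigl(u+e+t^{-1}c'\bigr)\in t\bigl(F(x,A)+E+C\bigr)=tG(x).$$
Taking closed conical hulls gives the second inclusion. □

## 4 Connectedness of the solution sets

**Theorem 4.1** *Let $E$ be an improvement set and let $A$ be a nonempty convex set. Suppose that $F(\cdot,y)$ is $C$-concave for every $y\in A$, and let $m\in M_E$. Then each of the following sets is star-shaped about $m$, and hence is nonempty, path-connected and contractible:*

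(i) *$\operatorname{We}(F,A;E)$;*

(ii) *$\operatorname{He}(F,A,B;E)$, if $B$ is a base of $C$;*

(iii) *$\operatorname{Be}(F,A;E)$;*

(iv) *$\operatorname{Ef}(F,A;E)$, if in addition $0\notin G(m)$.*

*Proof* We first check that $m$ belongs to each set. Since $C$ is a closed cone, $G(m)\subseteq K(m)\subseteq C$.

(i) We have $0\notin\operatorname{int}C$, since otherwise $C=Y$ and $0\in E+C=E$. Pointedness then gives $C\cap(-\operatorname{int}C)=\emptyset$, and Lemma 2.4 applies.

(ii) Take $U=V_B$. The functional $\varphi$ is nonnegative on $C$ and positive on $V_B+B$, so $C\cap(-C_U(B))=\{0\}$.

(iii) Pointedness gives $C\cap(-C)=\{0\}$.

(iv) This is the additional assumption.

Now let $x$ belong to one of the four sets, and let $t\in(0,1]$. In cases (i) and (iv), $G(x)$ misses $-\operatorname{int}C$ and $\{0\}$, respectively. Both of these sets are invariant under positive scaling, so by (1) the same holds for $G(x_t)$. In cases (ii) and (iii), $K(x)$ meets $-C_U(B)$ for some $U$, respectively $-C$, only at zero. The same holds for $K(x_t)$, because $0\in K(x_t)\subseteq K(x)$. In every case, $x_t$ is a solution of the same kind as $x$. □

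**Corollary 4.2** *Let $E\subseteq C$ be an improvement set and let $A$ be a nonempty convex set. Suppose that $F(\cdot,y)$ is $C$-concave for every $y\in A$ and that $M\neq\emptyset$. Then $\operatorname{We}(F,A;E)$, $\operatorname{Be}(F,A;E)$ and $\operatorname{Ef}(F,A;E)$ are connected, and so is $\operatorname{He}(F,A,B;E)$ for every base $B$ of $C$.*

*Proof* For $m\in M$, we have $G(m)\subseteq E+C=E\subseteq C\setminus\{0\}$. Apply Theorem 4.1. □

**Remark 4.3**

(i) Corollary 4.2 contains all three parts of [12, Theorem 4.3]. That theorem also assumes that every $F(x,\cdot)$ is nearly $E$-subconvexlike, which means that every $K(x)$ is convex. It further assumes that $0\in F(x,x)$ for all $x$ in the weak case, and that $C$ has a compact base in the Benson case. None of these assumptions is needed.

(ii) As printed, the hypotheses of [12, Theorem 4.3(i)] cannot hold together: for $m\in M$ they give $0\in F(m,m)\subseteq E$. Theorem 4.1 avoids this conflict, since $M_E\neq\emptyset$ is compatible with $0\in F(x,x)$. For instance, when $E\subseteq C$, every $m$ with $F(m,A)\subseteq C$ satisfies $G(m)\subseteq E\subseteq C\setminus\{0\}$, so all four parts apply.

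(iii) A union of convex sets with a common point is star-shaped. Thus star-shapedness is implicit in the argument of [12] whenever its scalarization formulas hold. The contribution here is inclusion (1), which makes those formulas unnecessary.

The first example shows that Theorem 4.1 applies where linear scalarization fails. In both examples, $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Each $F(\cdot,y)$ is a finite union of affine maps, and is therefore $C$-concave.

**Example 4.4** Let $E=C\setminus\{0\}$, $A=\mathbb R^2$ and
$$F(x,y)=\{0,\ (x_1,x_2),\ (x_2,x_1)\}.$$
Then $0\in F(x,x)$, $M=\emptyset$ and $M_E=C$. The set $\operatorname{We}(F,A;E)=\mathbb R^2\setminus(-\operatorname{int}C)$ is star-shaped but not convex.

The point $\bar x=(1,-2)$ is weakly efficient. The cone $K(\bar x)$ contains $(1,-2)$ and $(-2,1)$, but not their sum $(-1,-1)$, since each of its points has a nonnegative coordinate. Hence $K(\bar x)$ is not convex.

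Moreover, every nonzero linear functional $\psi$ that is nonnegative on $E$ satisfies $\inf_E\psi=0$ and $\psi(1,-2)+\psi(-2,1)=-\psi(1,1)<0$. So $\bar x$ satisfies none of the scalarized conditions $\psi(F(\bar x,A))+\inf_E\psi\subseteq\mathbb R_+$ used in [12].

The second example shows that the assumptions on $m$ cannot simply be omitted.

**Example 4.5** Let $A=\mathbb R$ and $w(x)=(x-1,-x-1)$.

(i) If $E=C\setminus\{0\}$ and $F(x,y)=\{0,w(x)\}$, then $M_E=\emptyset$, and $\operatorname{We}(F,A;E)=(-\infty,-1]\cup[1,\infty)$ is disconnected.

(ii) If $E=(1,1)+C$ and $F(x,y)=\{w(x)\}$, then $G(x)=(x,-x)+C$. Here $M_E=\{0\}$ but $0\in G(0)$, and $\operatorname{Ef}(F,A;E)=\mathbb R\setminus\{0\}$ is disconnected.

## 5 Conclusions

For a convex feasible set and a bifunction that is $C$-concave in its first variable, every point of $M_E$ is a star center of the weakly efficient and Benson proper efficient solution sets, and of the Henig efficient solution set when $C$ has a base. If that point is efficient, it is also a star center of the efficient solution set. These facts follow from the inclusion $G(x_t)\subseteq tG(x)$ and contain the connectedness theorem of [12]. When $M_E$ is empty, Example 4.5(i) shows that concavity alone does not ensure connectedness.
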